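\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\GP}{\mathcal{GP}}
\newcommand{\kt}{\tilde{\kappa}}
\newcommand{\Tt}{\widetilde{\Theta}}
\newcommand{\toD}{\rightsquigarrow}
\newcommand{\toP}{\overset{P}{\longrightarrow}}
\DeclareMathOperator{\diag}{diag}

\title{Infinite attention by conditioning:\\ a short proof of the NNGP and NTK limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wide neural networks (NNs) with random weights behave like Gaussian processes (GPs). \citet{hron2020} extended this correspondence to attention layers with the usual $d^{-1/2}$ scaling, when the number of heads grows along with the width. Their proof applies a central limit theorem for exchangeable arrays twice, and bounds moments through every layer of the network. We prove the same theorem with neither ingredient. We need only the classical central limit theorem, a characteristic function identity, and one variance computation. The dimensions may grow at arbitrary relative rates, the kernels may be singular, and the nonlinearities need only be continuous and polynomially bounded. Applying the same argument to a network and its derivative in a random direction also gives the limit of the neural tangent kernel.
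\end{abstract}

\section{Introduction}

Infinite width limits describe a randomly initialised NN by two kernels: the neural network Gaussian process (NNGP) kernel \citep{neal1996,lee2018,matthews2018,novak2019,yang2019} and the neural tangent kernel \citep[NTK,][]{jacot2018}. For multi-head attention \citep{vaswani2017}, both were derived by \citet{hron2020}. Their main result, theorem~3, says that an attention layer turns an asymptotically Gaussian input into asymptotically Gaussian logits and outputs, provided the number of heads diverges. This paper gives a short proof of that theorem.

The difficulty is visible in a single head $\zeta(G)V$, where $G=QK^\top/\sqrt d$ and $\zeta$ is the softmax. The matrix $G$ has fixed size and stays random as $d\to\infty$, so the conditional covariance of the output does not concentrate. \citet{hron2020} therefore work with the central limit theorem (CLT) for exchangeable arrays of \citet{blum1958}, as adapted by \citet{matthews2018}. They apply it once to the logits and once to the outputs, and check its hypotheses through twelve supporting statements.

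The exchangeable CLT is still the tool used for infinitely many heads in the recent work of \citet{ayday2026} on graph transformers. \citet{davidovich2026} recompute the covariance of the logits by conditioning on the layer input. \citet{sakai2025} and \citet{zhu2026} extend the tensor programs of \citet{yang2019} to the $d^{-1/2}$ scaling with pseudo-Lipschitz nonlinearities. They keep the number of heads fixed, and obtain Gaussian mixtures in the limit.

We return to the method familiar from dense and convolutional networks, which is to show that the output is conditionally Gaussian and that its conditional covariance concentrates \citep{lee2018,novak2019,yang2019,hanin2021}. The closest earlier arguments are those of \citet[section~2.1]{hanin2021} for dense layers and \citet[section~2]{zhu2026} for a single head. Two observations make the method short in our setting.

First, a conditionally Gaussian vector has a Gaussian limit \emph{if and only if} its conditional covariance converges to a constant. The ``only if'' half converts the hypothesis on the previous layer into convergence in probability of one matrix of fixed size. We thus never bound a moment of the activations, and never look at earlier layers.

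Second, already at finite width, the contribution of a head to the output covariance is a fixed function of the input Gram matrix and of two matrices of pure noise, all three of fixed size. Gaussianity of the logits is then the classical CLT, and concentration of the output covariance is a law of large numbers (LLN) over heads. \citet[section~4]{zhu2026} use the limiting form of our representation of the logits for sampling. Table~\ref{tab:overview} compares the resulting proof with the original.

\begin{table}[t]
\centering
\small
\caption{\textbf{The two proofs side by side.} Theorem~\ref{thm:nngp} needs only the first four rows.}
\label{tab:overview}
\medskip
\begin{tabular}{lll}
\toprule
Task & \citet{hron2020} & This paper\\
\midrule
Moments of activations & induction through all layers & not needed\\
Input Gram matrix & exchangeability and the moment bounds & Lemmas~\ref{lem:mix} and~\ref{lem:lln}\\
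Logits & exchangeable CLT & classical CLT\\
Outputs & exchangeable CLT & Lemmas~\ref{lem:mix} and~\ref{lem:lln} again\\
NTK & eight further lemmas & same proof with twice the rows\\
\bottomrule
\end{tabular}
\end{table}

\section{Definitions and notation}\label{sec:def}

\textbf{Neural networks:}
Inputs $x\in\mathbb R^{d^s\times d^0}$ range over a countable set $\mathcal X$. Layer $\ell\in\{1,\dots,L+1\}$ of the $n$th network outputs a matrix $f_n^\ell(x)$ with one row per spatial position. The number $d^s$ of positions may depend on $x$ and $\ell$, but not on $n$. Following \citet{matthews2018} and \citet{hron2020}, we give each layer infinitely many columns and heads, of which finitely many are used. The next layer receives $g_n^\ell(x)$, obtained by applying $\phi$ entrywise to the first $d_n^\ell$ columns of $f_n^\ell(x)$, and $g_n^0(x)=x$. The limit $n\to\infty$ always includes $d_n^\ell\to\infty$ for $1\le\ell\le L$. Convergence in distribution ($\toD$) refers to the product topology, so it means convergence of all finite dimensional marginals.

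\medskip\noindent
\textbf{Weight distribution:}
Matrices denoted by $W$ are independent and have i.i.d.\ $\N(0,1)$ entries. We write all scaling factors explicitly.

\medskip\noindent
\textbf{Multi-head attention:}
We suppress $\ell$ in the quantities internal to a layer. Head $h$ has queries $Q_n^h(x)=g_n^{\ell-1}(x)W_n^{h,Q}/\sqrt{d_n^{\ell-1}}$, and keys $K_n^h(x)$ and values $V_n^h(x)$ defined likewise from $W_n^{h,K}$ and $W_n^{h,V}$. Queries and keys have $d_n^G$ columns, and values have $d_n^V$. The logits are $G_n^h(x)=Q_n^h(x)K_n^h(x)^\top/\sqrt{d_n^G}$. With $d_n^H$ heads, the output is
\begin{align}
f_n^\ell(x)&=u_n^\ell(x)\,W_n^\ell, \label{eq:readout}\\
u_n^\ell(x)&=\frac{1}{\sqrt{d_n^Hd_n^V}}\Bigl[\zeta(G_n^1(x))V_n^1(x),\dots,\zeta(G_n^{d_n^H}(x))V_n^{d_n^H}(x)\Bigr]. \label{eq:heads}
\end{align}
The maps $\phi\colon\mathbb R\to\mathbb R$ and $\zeta\colon\mathbb R^{d^s\times d^s}\to\mathbb R^{d^s\times d^s}$ are \emph{continuous and polynomially bounded} throughout. Softmax, ReLU and the identity are all admissible choices of $\zeta$. Unit weight variances lose no generality: other variances multiply the logits by $\sigma_Q\sigma_K$, and affect the output only by turning $\zeta$ into $\sigma_O\sigma_V\,\zeta(\sigma_Q\sigma_K\,\cdot\,)$.

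\medskip\noindent
\textbf{Other layers:}
Dense and convolutional layers also have the form~\eqref{eq:readout}, with
\begin{equation}\label{eq:linear}
u_n^\ell(x)=\Bigl[P_1g_n^{\ell-1}(x)\big/\sqrt{d_n^{\ell-1}},\ \dots,\ P_kg_n^{\ell-1}(x)\big/\sqrt{d_n^{\ell-1}},\ p\Bigr].
\end{equation}
The $P_r$ are fixed matrices acting on positions, for example one scaled shift per filter offset, and the fixed column $p$ produces the bias. Flattening and average pooling of the input can be absorbed into the $P_r$. Pooling the output of any layer multiplies $u_n^\ell$ on the left by a fixed matrix, and so preserves~\eqref{eq:readout}.

\medskip\noindent
\textbf{NNGP/NTK:}
If $f_n^{\ell-1}\toD f^{\ell-1}$, we put
$\kt_{ab}(x,x')=\E[\phi(f_{a1}^{\ell-1}(x))\,\phi(f_{b1}^{\ell-1}(x'))]$.
With $\theta$ the vector of all entries of the matrices $W$, the empirical NTK is
$\Theta^\ell_{n,ai,bj}(x,x')=\langle\nabla_\theta f^\ell_{n,ai}(x),\nabla_\theta f^\ell_{n,bj}(x')\rangle$.

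\section{Multi-head attention and its Gaussian process limit}

\subsection{The limit under the $d^{-1/2}$ scaling}

\begin{theorem}[{\citealp[theorem~3]{hron2020}}]\label{thm:nngp}
Let layer $\ell\in\{2,\dots,L+1\}$ be an attention layer, and suppose $f_n^{\ell-1}\toD f^{\ell-1}$, where the columns of $f^{\ell-1}$ are independent $\GP(0,\kappa^{\ell-1})$. Let $\min\{n,d_n^H,d_n^G\}\to\infty$, with $d_n^V\ge1$ arbitrary.
\begin{enumerate}
\item[\textbf{(I)}] The logits $\{G_n^h(x):x\in\mathcal X,\,h\in\mathbb N\}$ converge in distribution to a centred GP with
\begin{equation}\label{eq:logitcov}
\E[G^h_{ai}(x)\,G^{h'}_{bj}(x')]=\delta_{h=h'}\,\kt_{ab}(x,x')\,\kt_{ij}(x,x').
\end{equation}
\item[\textbf{(II)}] $f_n^\ell\toD f^\ell$, where the columns of $f^\ell$ are independent $\GP(0,\kappa^\ell)$ and
\begin{equation}\label{eq:kernel}
\kappa^\ell_{ab}(x,x')=\sum_{i,j}\kt_{ij}(x,x')\,\E\bigl[\zeta(G^1(x))_{ai}\,\zeta(G^1(x'))_{bj}\bigr].
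\end{equation}
\end{enumerate}
\end{theorem}

The original statement asks for $|\phi(z)|\le c+m|z|$. We use the weaker polynomial bound allowed in its appendix. It also asks for exchangeable columns, which is automatic from~\eqref{eq:readout}.

The proof is in Appendix~\ref{app:nngp}, and its two auxiliary lemmas are in Appendix~\ref{app:aux}. On a finite set of inputs, let $\Sigma_n^\ell=u_n^\ell(u_n^\ell)^\top$ and let $S_n$ be the normalised Gram matrix of $g_n^{\ell-1}$. The argument is the chain
\[
f_n^{\ell-1}\toD f^{\ell-1}
\ \Longrightarrow\ \Sigma_n^{\ell-1}\toP\kappa^{\ell-1}
\ \Longrightarrow\ S_n\toP\kt
\ \Longrightarrow\ \Sigma_n^{\ell}\toP\kappa^{\ell}
\ \Longrightarrow\ f_n^{\ell}\toD f^{\ell}.
\]
The outer implications are the two halves of Lemma~\ref{lem:mix}. The inner ones are the same LLN, Lemma~\ref{lem:lln}, applied first to columns and then to heads.

\subsection{The role of the preceding layer}

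Some information about the origin of $f_n^{\ell-1}$ is needed in any proof. Take one input with one position, $\phi(z)=z$, and $d=d_n^{\ell-1}$. Let the entries of $f_n^{\ell-1}$ be i.i.d., equal to $d$ with probability $d^{-1/2}$ and standard normal otherwise. Their limit is i.i.d.\ Gaussian, yet $S_n\ge d$ with probability tending to one, and the logits are not even tight.

\citet{hron2020} exclude such inputs by deriving moment bounds from the architecture, whereas we use only~\eqref{eq:readout}. If one prefers to read their theorem as a statement about abstract inputs with bounded moments, the same proof covers that too.

\begin{proposition}\label{prop:exch}
Theorem~\ref{thm:nngp} remains true if $f_n^{\ell-1}$ is any array that is independent of the weights of layer $\ell$, has exchangeable columns, and satisfies $\sup_n\E|g^{\ell-1}_{n,a1}(x)|^8<\infty$ for all $a$ and $x$.
\end{proposition}

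\section{Beyond the NNGP limit}

Nothing in this section is needed for Theorem~\ref{thm:nngp}. We show that the same three lemmas also give the NTK theorem of \citet[appendix~B.2]{hron2020}.

\subsection{The neural tangent kernel}

Given the weights, the derivative of a network in an independent standard Gaussian direction is Gaussian, and its covariance is the empirical NTK. \citet{he2020} use this to obtain a GP limit for such a derivative, taking convergence of the NTK as known. Lemma~\ref{lem:mix} lets us argue in the opposite direction.

Derivatives are computed by the chain rule, with fixed Borel versions of $\phi'$ and $\nabla\zeta$. We assume:
\begin{enumerate}
\item[\textbf{(D)}] $\zeta$ acts row by row, and $\phi'$ and $\nabla\zeta$ are polynomially bounded. Almost surely, $\phi'$ is continuous at each $f^{\ell-1}_{a1}(x)$, and $\nabla\zeta$ at each $G^1(x)$.
\end{enumerate}
The last sentence is how we read the almost everywhere continuity assumed by \citet{hron2020}. For ReLU it holds whenever the limiting arguments have positive variance.

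\begin{theorem}[NTK limit]\label{thm:ntk}
In the setting of Theorem~\ref{thm:nngp}, assume \textup{(D)}, and suppose that $\Theta^{\ell-1}_{n,ai,bj}\toP\delta_{i=j}\Theta^{\ell-1}_{ab}$ for a deterministic kernel $\Theta^{\ell-1}$. Then $\Theta^{\ell}_{n,ai,bj}\toP\delta_{i=j}\Theta^{\ell}_{ab}$, where
\begin{equation}\label{eq:ntk}
\Theta^\ell_{ab}=2\kappa^\ell_{ab}+\sum_{i,j}\Tt_{ij}\,\E[A_{ai}(x)A_{bj}(x')]
+\sum_{i,j,k,l}\kt_{ij}\,C_{ak,bl}\,\E\biggl[\frac{\partial A_{ai}(x)}{\partial G^1_{ak}(x)}\frac{\partial A_{bj}(x')}{\partial G^1_{bl}(x')}\biggr].
\end{equation}
Here all kernels are evaluated at $(x,x')$, $A=\zeta(G^1)$, and
\[
\Tt_{ab}=\Theta^{\ell-1}_{ab}\,\E[\phi'(f^{\ell-1}_{a1}(x))\,\phi'(f^{\ell-1}_{b1}(x'))],
\qquad
C_{ak,bl}=(2\kt_{ab}+\Tt_{ab})\kt_{kl}+\kt_{ab}\Tt_{kl}.
\]
If instead the logits are scaled by $1/d_n^G$ and $W_n^{h,Q}=W_n^{h,K}$ at initialisation, then this conclusion and \textup{(II)} hold with $G^1(x)=\kt(x,x)$ and $C=0$.
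\end{theorem}

\subsection{Deep networks}

Both theorems are induction steps. The induction can be completed without quoting any result about other layer types.

\begin{corollary}\label{cor:deep}
Consider networks built from the layers~\eqref{eq:heads} and~\eqref{eq:linear}, with $d_n^H,d_n^G\to\infty$ in each attention layer. Every $f_n^\ell$ converges in distribution to a centred GP with i.i.d.\ columns. If \textup{(D)} holds in each layer, then $\Theta^\ell_{n,ai,bj}\toP\delta_{i=j}\Theta^\ell_{ab}$ for deterministic kernels $\Theta^\ell$.
\end{corollary}

\section{Conclusion}

Given its heads, an attention layer is exactly Gaussian, and its covariance is an average over heads. The randomness of the logits, which prevents a Gaussian limit for one head, disappears in this average. Since convergence of the conditional covariance is equivalent to convergence to a GP, the hypothesis on the previous layer already supplies all that the averaging requires. The NTK limit is the same statement for the network paired with its derivative.

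\appendix

\section{Proofs}

\textbf{Standard facts:}
We use the CLT and LLN for i.i.d.\ vectors, L\'evy's continuity theorem, Slutsky's lemma, and the continuous mapping theorem for Borel maps that are a.s.\ continuous at the limit. We also use that $X_n\toD X$ and $\sup_n\E X_n^2<\infty$ imply $\E X_n\to\E X$ \citep[see, e.g.,][]{billingsley1995}. The symmetric square root is continuous on the positive semidefinite matrices, singular ones included.

\medskip\noindent
\textbf{Notation:}
Every claim concerns finite dimensional marginals, so we fix finitely many inputs and stack their matrices vertically. This gives $N$ rows in all, and kernels become $N\times N$ matrices. The logits $G_n^h(x)$ are the diagonal blocks of $G_n^h=Q_n^h(K_n^h)^\top/\sqrt{d_n^G}$. We let $\zeta$ act on an $N\times N$ matrix by acting on each diagonal block and setting the other blocks to zero. This map is again continuous and polynomially bounded, and \eqref{eq:readout} and~\eqref{eq:heads} hold with $x$ omitted. Put
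\[
\Sigma_n^\ell=u_n^\ell(u_n^\ell)^\top,
\qquad
S_n=g_n^{\ell-1}(g_n^{\ell-1})^\top/d_n^{\ell-1}.
\]
By~\eqref{eq:readout}, in every layer \emph{the columns of $f_n^\ell$ are i.i.d.\ $\N(0,\Sigma_n^\ell)$ given $\Sigma_n^\ell$}.

\medskip\noindent
\textbf{Proof technique:}
Vectors that are i.i.d.\ $\N(0,\Sigma)$ given a random matrix $\Sigma$ have the same joint law as $\Sigma^{1/2}z_1,\Sigma^{1/2}z_2,\dots$, with $z_j$ i.i.d.\ standard Gaussian and independent of $\Sigma$. We may substitute this representation freely, since convergence in distribution and convergence in probability to a constant depend only on laws.

\subsection{Convergence to the NNGP}\label{app:nngp}

\begin{proof}[Proof of Theorem~\ref{thm:nngp}]
\emph{Step 1: the input.}
The first column of $f_n^{\ell-1}$ converges in distribution to $\N(0,\kappa^{\ell-1})$, so $\Sigma_n^{\ell-1}\toP\kappa^{\ell-1}$ by Lemma~\ref{lem:mix}. Write the columns as $R_nz_j$ with $R_n=(\Sigma_n^{\ell-1})^{1/2}$. Lemma~\ref{lem:lln} with $\xi_{nj}=z_j$ gives
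\[
S_n=\frac1{d_n^{\ell-1}}\sum_{j=1}^{d_n^{\ell-1}}\phi(R_nz_j)\,\phi(R_nz_j)^\top\toP\kt .
\]

\emph{Step 2: the heads.}
Given $g_n^{\ell-1}$, all columns of all queries, keys and values are i.i.d.\ $\N(0,S_n)$. Lemma~\ref{lem:heads} below, with $S=\kt$, therefore gives (I) and
$\Sigma_n^\ell\toP\E[\zeta(G^1)\,\kt\,\zeta(G^1)^\top]=\kappa^\ell$.

\emph{Step 3: the output.}
The first $k$ columns of $f_n^\ell$ form a conditionally Gaussian vector with covariance $I_k\otimes\Sigma_n^\ell\toP I_k\otimes\kappa^\ell$. Lemma~\ref{lem:mix} gives (II).
\end{proof}

\begin{lemma}[Averaging over heads]\label{lem:heads}
Let $S_n\toP S$ be positive semidefinite $N\times N$ matrices, with $S$ deterministic. Suppose that, given $S_n$, all columns of all $Q_n^h,K_n^h,V_n^h$ are i.i.d.\ $\N(0,S_n)$. Let $G^1,G^2,\dots$ be i.i.d.\ centred Gaussian matrices with $\E[G^1_{ai}G^1_{bj}]=S_{ab}S_{ij}$. Let $\zeta\colon\mathbb R^{N\times N}\to\mathbb R^{N\times N}$ be Borel, polynomially bounded, and a.s.\ continuous at $G^1$, and define $u_n$ by~\eqref{eq:heads}. If $d_n^H,d_n^G\to\infty$, then
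\[
(G_n^h)_{h\ge1}\toD(G^h)_{h\ge1}
\qquad\text{and}\qquad
u_nu_n^\top\toP\E[\zeta(G^1)\,S\,\zeta(G^1)^\top].
\]
\end{lemma}

\begin{proof}
Let $R_n=S_n^{1/2}\toP R=S^{1/2}$. Write $(Q_n^h,K_n^h,V_n^h)=(R_nX_n^h,R_nY_n^h,R_nZ_n^h)$, where $X_n^h,Y_n^h,Z_n^h$ are standard Gaussian matrices, independent of each other and of $R_n$. Define the $N\times N$ matrices
\[
M_n^h=X_n^h(Y_n^h)^\top\big/\sqrt{d_n^G},
\qquad
B_n^h=Z_n^h(Z_n^h)^\top\big/d_n^V .
\]
Then $G_n^h=R_nM_n^hR_n$, and
\begin{equation}\label{eq:average}
u_nu_n^\top=\frac1{d_n^H}\sum_{h=1}^{d_n^H}\zeta(R_nM_n^hR_n)\,R_nB_n^hR_n\,\zeta(R_nM_n^hR_n)^\top .
\end{equation}

The matrix $M_n^h$ is a normalised sum of $d_n^G$ independent copies of $vw^\top$, where $v,w$ are independent $\N(0,I_N)$. The entries of $vw^\top$ are centred and uncorrelated, with unit variance. By the classical CLT, $(M_n^h)_h\toD(M^h)_h$, a sequence of independent standard Gaussian matrices. Hence $(G_n^h)_h\toD(RM^hR)_h$. This proves the first claim, because $\E[(RM^hR)_{ai}(RM^hR)_{bj}]=(R^2)_{ab}(R^2)_{ij}$.

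For the second claim, we apply Lemma~\ref{lem:lln} to~\eqref{eq:average} with $\xi_{nh}=(M_n^h,B_n^h)$. Every subsequence has a further subsequence on which $d_n^V$ is constant or tends to infinity, so it suffices to treat these two cases. In both, $\xi_{n1}\toD(M^1,B)$, where $B$ is independent of $M^1$ and $\E B=I$. (In the second case $B=I$.)

To bound the moments of $\xi_{n1}$, let $c_p$ be the $2p$th moment of $\N(0,1)$. An entry of $B_n^1$ is an average of products of two standard normals, so its $p$th absolute moment is at most $c_p$ by the Jensen and Cauchy--Schwarz inequalities. Given $Y_n^1$, an entry of $M_n^1$ is centred Gaussian, and its variance is an average of the same kind. Its $2p$th moment is thus at most $c_p^2$.

Lemma~\ref{lem:lln} now gives the limit $\E[\zeta(RM^1R)\,RBR\,\zeta(RM^1R)^\top]$. Integrating out $B$ replaces $RBR$ by $S$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exch}]
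Only Step~1 used the form of the preceding layer. Fix rows $a,b$, and put $Y_{nj}=\phi(f^{\ell-1}_{n,aj})\phi(f^{\ell-1}_{n,bj})-\kt_{ab}$. These variables are exchangeable in $j$ and have bounded fourth moments, and $(Y_{n1},Y_{n2})$ converges in distribution to an independent centred pair. The computation~\eqref{eq:variance} therefore applies to them, and gives $S_n\toP\kt$.
\end{proof}

\subsection{Convergence of the NTK}

\begin{proof}[Proof of Theorem~\ref{thm:ntk}]
Let $\dot\theta$ be a standard Gaussian vector of the same shape as $\theta$ and independent of it. For a matrix $y$ computed by the network, define $\dot y$ entrywise by $\dot y=\langle\nabla_\theta y,\dot\theta\rangle$. Each entry depends on finitely many weights, so these sums are finite. Let $\mathbf y$ be $y$ stacked on top of $\dot y$. We use two facts.
\begin{enumerate}
\item[(a)] Given $\theta$, the array $\dot f_n^\ell$ is centred Gaussian with covariance $\Theta_n^\ell$.
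\item[(b)] If $y=vW$, where $v$ is computed from weights independent of $W$, then $\dot y=\dot vW+v\dot W$. Given $\mathbf v$, the columns of $\mathbf y$ are thus i.i.d.\ $\N(0,\mathcal D(\mathbf v\mathbf v^\top))$, where $\mathcal D$ adds the upper left $N\times N$ block of a matrix to its lower right block.
\end{enumerate}
We repeat the three steps of Appendix~\ref{app:nngp} with $2N$ rows.

\emph{Step 1: the input.}
Let $y_n$ be the first column of $f_n^{\ell-1}$. By (a) and the hypotheses,
\[
\E\,e^{\mathrm is^\top y_n+\mathrm it^\top\dot y_n}
=\E\Bigl[e^{\mathrm is^\top y_n}\,e^{-t^\top\Theta^{\ell-1}_{n,\cdot1,\cdot1}t/2}\Bigr]
\longrightarrow e^{-s^\top\kappa^{\ell-1}s/2-t^\top\Theta^{\ell-1}t/2},
\]
since the second factor in the bracket is bounded and converges in probability to a constant. Hence $\mathbf y_n\toD\N(0,\diag(\kappa^{\ell-1},\Theta^{\ell-1}))$. By (b), the columns of $\mathbf f_n^{\ell-1}$ are conditionally i.i.d.\ Gaussian. Lemmas~\ref{lem:mix} and~\ref{lem:lln} apply as before, with the entrywise map $(y,\dot y)\mapsto(\phi(y),\phi'(y)\dot y)$ in place of $\phi$, and give
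\[
\mathbf S_n:=\mathbf g_n^{\ell-1}(\mathbf g_n^{\ell-1})^\top/d_n^{\ell-1}\toP\diag(\kt,\Tt).
\]
The off-diagonal blocks vanish because, in the limit, $\dot y$ is centred and independent of $y$.

\emph{Step 2: the heads.}
By (b), given $\mathbf g_n^{\ell-1}$, all columns of all $\mathbf Q_n^h,\mathbf K_n^h,\mathbf V_n^h$ are i.i.d.\ $\N(0,T_n)$, where $T_n=\mathcal D(\mathbf S_n)\toP T=\diag(\kt,\kt+\Tt)$. Split $\Gamma=\mathbf Q_n^h(\mathbf K_n^h)^\top/\sqrt{d_n^G}$ into four $N\times N$ blocks. Then $G_n^h=\Gamma_{11}$ and $\dot G_n^h=\Gamma_{12}+\Gamma_{21}$. By the product rule, head $h$ stacked on its derivative equals $\boldsymbol\zeta(\Gamma)\mathbf V_n^h$, where
\[
\boldsymbol\zeta(\Gamma)=\begin{pmatrix}A&0\\ \dot A&A\end{pmatrix},
\qquad A=\zeta(\Gamma_{11}),
\qquad \dot A=\nabla\zeta(\Gamma_{11})[\Gamma_{12}+\Gamma_{21}].
\]
This is itself an attention head on $2N$ positions. By (D), Lemma~\ref{lem:heads} applies, and gives
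\begin{equation}\label{eq:doubled}
\mathbf u_n^\ell(\mathbf u_n^\ell)^\top\toP
\E\begin{pmatrix}A\kt A^\top&A\kt\dot A^\top\\ \dot A\kt A^\top&\dot A\kt\dot A^\top+A(\kt+\Tt)A^\top\end{pmatrix},
\end{equation}
with $A$ and $\dot A$ evaluated at the Gaussian limit of $\Gamma$. Since $T$ is block diagonal, the four blocks of that limit are independent. The block $\Gamma_{11}$ has the law of $G^1$, and $\dot G=\Gamma_{12}+\Gamma_{21}$ is independent of it, with
\[
\E[\dot G_{ak}\dot G_{bl}]=\kt_{ab}(\kt+\Tt)_{kl}+(\kt+\Tt)_{ab}\kt_{kl}=C_{ak,bl}.
\]

\emph{Step 3: the output.}
By (b), \eqref{eq:doubled} and Lemma~\ref{lem:mix}, the columns of $\mathbf f_n^\ell$ converge jointly to i.i.d.\ centred Gaussian vectors. Their upper half has covariance $\kappa^\ell=\E[A\kt A^\top]$. Their lower half has covariance
\[
\Theta^\ell=2\kappa^\ell+\E[A\Tt A^\top]+\E[\dot A\kt\dot A^\top],
\]
which becomes~\eqref{eq:ntk} on substituting $\dot A_{ai}=\sum_k(\partial A_{ai}/\partial G^1_{ak})\dot G_{ak}$. Thus the first $m$ columns of $\dot f_n^\ell$ converge to $\N(0,I_m\otimes\Theta^\ell)$, for every $m$. By (a) and the ``only if'' half of Lemma~\ref{lem:mix}, $\Theta^\ell_{n,ai,bj}\toP\delta_{i=j}\Theta^\ell_{ab}$.

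\emph{The $d^{-1}$ scaling.}
Only Step~2 changes. Now $K_n^h=Q_n^h$. Given $\mathbf g_n^{\ell-1}$, the columns of the stack of $Q_n^h,\dot Q_n^h,\dot K_n^h$ are i.i.d.\ centred Gaussian and independent of $\mathbf V_n^h$. Their covariance $\Lambda_n$ is a fixed linear function of $\mathbf S_n$, so $\Lambda_n\toP\Lambda$, and the first block row of $\Lambda$ is $(\kt,0,0)$. The empirical second moment matrix of these columns can be written as $\Lambda_n^{1/2}\bar B_n^h\Lambda_n^{1/2}$, where $\bar B_n^h\toP I$ is formed like $B_n^h$ from a $3N\times d_n^G$ standard Gaussian matrix. Both $G=QQ^\top/d_n^G$ and $\dot G=(\dot QQ^\top+Q\dot K^\top)/d_n^G$ are sums of its blocks. Lemma~\ref{lem:lln}, with parameter $(\Lambda_n^{1/2},T_n^{1/2})$ and $\xi_{nh}=(\bar B_n^h,B_n^h)$, therefore applies just as in Lemma~\ref{lem:heads}. It gives~\eqref{eq:doubled} with $G^1=\kt$ and $\dot G=0$.
\end{proof}

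\begin{proof}[Proof of Corollary~\ref{cor:deep}]
Run the three steps layer by layer. In the first layer, $S_n$ is constant and $\dot g_n^0=0$, so Step~1 is immediate. For a layer of type~\eqref{eq:linear}, Step~2 is immediate: $\Sigma_n^\ell=\sum_rP_rS_nP_r^\top+pp^\top$ is a fixed affine function of $S_n$, and likewise $\mathbf u_n^\ell(\mathbf u_n^\ell)^\top$ is one of $\mathbf S_n$. Step~3 is the same for all layers.
\end{proof}

\subsection{Auxiliary results}\label{app:aux}

Both lemmas are elementary, and we claim no novelty for them. The ``if'' half of the first is used by \citet{novak2019}, \citet{yang2019} and \citet{hanin2021}, and its converse is a form of the identifiability of Gaussian scale mixtures. The variance computation in the second is the usual one for exchangeable variables, and also appears in \citet{hron2020}.

\begin{lemma}[Gaussian mixtures]\label{lem:mix}
Let $y_n$ be random vectors of fixed dimension, with law $\N(0,\Sigma_n)$ given a random matrix $\Sigma_n$. Let $\Sigma$ be deterministic and positive semidefinite. Then $y_n\toD\N(0,\Sigma)$ if and only if $\Sigma_n\toP\Sigma$.
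\end{lemma}

\begin{proof}
Put $\chi_n(t)=e^{-t^\top\Sigma_nt/2}\in(0,1]$ and $\chi(t)=e^{-t^\top\Sigma t/2}$. The characteristic function of $y_n$ is $\E\chi_n(t)$. If $\Sigma_n\toP\Sigma$, it tends to $\chi(t)$ by bounded convergence.

Conversely, suppose $\E\chi_n(t)\to\chi(t)$ for all $t$. Then also
\[
\E[\chi_n(t)^2]=\E\chi_n(\sqrt2\,t)\longrightarrow\chi(\sqrt2\,t)=\chi(t)^2 .
\]
The variance of $\chi_n(t)$ thus vanishes, and $\chi_n(t)\toP\chi(t)>0$. Taking logarithms gives $t^\top\Sigma_nt\toP t^\top\Sigma t$ for every $t$, and polarisation gives $\Sigma_n\toP\Sigma$.
\end{proof}

\begin{lemma}[LLN with a random parameter]\label{lem:lln}
Let $R_n\toP R$, with $R$ deterministic. For each $n$, let $\xi_{n1},\xi_{n2},\dots$ be i.i.d.\ and independent of $R_n$, with $\xi_{n1}\toD\xi$ and $\sup_n\E\|\xi_{n1}\|^p<\infty$ for all $p\ge1$. All these variables take values in fixed finite dimensional spaces. Let $F$ be Borel, polynomially bounded, and a.s.\ continuous at $(R,\xi)$. If $m_n\to\infty$, then
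\[
\frac1{m_n}\sum_{j=1}^{m_n}F(R_n,\xi_{nj})\toP\E F(R,\xi).
\]
\end{lemma}

\begin{proof}
By Fatou's lemma, $\xi$ has all moments. We may take $F$ to be scalar and, after subtracting a constant, assume $\E F(R,\xi)=0$. Replacing $R_n$ by $R$ on the event $\|R_n-R\|>1$ changes the average only with vanishing probability, so we may also assume that the $R_n$ are uniformly bounded.

The variables $Y_{nj}=F(R_n,\xi_{nj})$ are then exchangeable in $j$ and have bounded fourth moments. Moreover, $(R_n,\xi_{n1},\xi_{n2})\toD(R,\xi,\xi')$, with $\xi'$ an independent copy of $\xi$, so $(Y_{n1},Y_{n2})$ converges in distribution to an independent centred pair. Hence $\E[Y_{n1}Y_{n2}]\to0$, and
\begin{equation}\label{eq:variance}
\E\biggl(\frac1{m_n}\sum_{j=1}^{m_n}Y_{nj}\biggr)^2
=\frac{\E Y_{n1}^2}{m_n}+\Bigl(1-\frac1{m_n}\Bigr)\E[Y_{n1}Y_{n2}]\longrightarrow0 .
\end{equation}
Convergence in probability follows by Chebyshev's inequality.
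\end{proof}

\end{document}
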